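\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\wt}{\bw^{(t)}}
\newcommand{\wloc}{\bw_i^{(t,e)}}
\newcommand{\gloc}{g_i^{(t,e)}}
\newcommand{\St}{\mathcal{S}^{(t)}}
\newcommand{\Ft}{\mathcal{F}_t}
\newcommand{\nusel}{\nu_{\rm sel}}

\title{A Simpler Convergence Proof for Determinantal Client Scheduling in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing diverse clients in federated learning biases the aggregated update. Xu, Liang, Boudreau, and Sokun recently proved a non-convex convergence theorem for biased client selection, together with a bound on the bias of their Adaptive Determinantal Client Scheduling (\textsc{ADCS}) method. We give simpler, self-contained proofs of both results. For convergence, we split the update into two parts, which may be correlated, and complete one square. One part is then bounded by orthogonality and the other by the triangle inequality. This reduces every constant in the original bound and permits a step size four times as large. For the bias, the base-times-height formula replaces the inequalities of Hadamard, Gershgorin, and Weyl. The same estimates extend the bias bound from exact MAP inference to the greedy procedure that \textsc{ADCS} runs.
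\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model on data held by many clients, and usually contacts only some of them in each round~\citep{McMahan17}. When the data are heterogeneous, the choice of clients matters. \citet{Xu26} proposed \textsc{ADCS}, which makes this choice through a determinantal point process (DPP) that rewards high quality scores and dissimilar gradients.

The selected gradients need not average to the global gradient, even in expectation. The main theorem of \citet[Theorem~2]{Xu26} shows that training still approaches stationarity, up to errors due to this bias, local client drift, and noise. Their Theorem~1 bounds the bias when the gradients form clusters. The convergence proof starts from the smoothness inequality and estimates its linear and quadratic terms separately. Bias and drift therefore enter twice, and their coefficients must be collected and absorbed afterwards.

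We avoid these separate estimates. Since local iterates depend on earlier mini-batches, the drift is correlated with the gradient noise. However, the proof only needs the noise to be orthogonal to the gradient at the start of the round. Everything else can stay together in one random vector, whose mean and variance are never computed.

Our contributions are as follows.
\begin{itemize}
\item We prove the convergence theorem from three short estimates (Appendix~\ref{app:conv}). The resulting bound implies the original one, and it holds for $\eta\le 1/(2L)$ in place of $\eta\le 1/(8L)$.
\item We prove the bias theorem, with its original hypotheses and constants, from two bounds on the distance between a vector and a subspace (Appendix~\ref{app:bias}). The proof uses no eigenvalues or singular values, and it also covers greedy selection.
\end{itemize}
No result of \citet{Xu26} is used. Beyond basic properties of inner products and conditional expectations, we need only the two textbook facts~\eqref{eq:smooth} and~\eqref{eq:height} below.

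\section{Related Work}
\textbf{Biased and local SGD.} Biased client selection was analyzed for strongly convex losses by \citet{Cho22} and \citet{Bala22}. \citet{WangJi22} treat general participation patterns for non-convex losses under a gradient divergence assumption. The arguments closest to ours are those of \citet{AS20} for SGD with a biased oracle and of \citet{Yu19} for local SGD with full participation.

The individual devices in our convergence proof are known. Telescoping the smoothness inequality is the method of \citet{GL13}. The completed square appears in \citet{Yu19}, \citet{AS20}, and \citet[Lemma~2]{Li21}. Separating martingale noise from a correlated remainder at the cost of a factor of two is done by \citet{Kari20}. Controlling drift by a second-moment bound follows \citet{Stich19} and \citet{Yu19}. Our contribution is to arrange these devices so that most intermediate estimates become unnecessary.

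\textbf{DPPs and volume maximization.} The interpretation of DPP probabilities as squared volumes is standard~\citep{KT12}. Adding one vector at a time according to its distance from the current span underlies the greedy methods of \citet{CM09} and \citet{Chen18}. In separable matrix factorization, \citet{GV14} showed that this rule approximately recovers distinct generating columns under noise, which is a close precedent for our greedy extension. For exact MAP inference, we keep the plan of \citet{Xu26}: compare a set that repeats a cluster with the highest-quality set that does not. We simplify the two determinant bounds in that comparison.

\section{Preliminaries}
\subsection{FL System}\label{sec:system}
As in the analysis of \citet{Xu26}, the objective is $f=\frac1N\sum_{i=1}^N f_i$, with $f^\star\triangleq\inf f>-\infty$, and the initial model $\bw^{(0)}\in\R^d$ is fixed. Let $\Ft$ denote the history at the start of round $t$. In that round, the server picks a possibly random set $\St\subseteq[N]$ of $m$ clients. Starting from $\bw_i^{(t,0)}=\wt$, the local and global updates are
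\begin{align}
\bw_i^{(t,e+1)}&=\wloc-\eta_\ell\,\gloc,\qquad 0\le e<E, \label{eq:local}\\
\bw^{(t+1)}&=\wt-\frac{\eta_s}{m}\sum_{i\in\St}\sum_{e=0}^{E-1}\gloc=\wt-\eta\avg\gloc. \label{eq:server}
\end{align}
Here $\gloc=\nabla f_i(\wloc;\xi_i^{(t,e)})$ is a mini-batch gradient, $\eta\triangleq E\eta_s$, and $\avg$ is the mean over the $mE$ pairs $(i,e)$ with $i\in\St$ and $0\le e<E$. For the analysis, \eqref{eq:local} is defined for unselected clients as well.

Mini-batches are drawn afresh: those of round $t$ are independent of each other and of $(\Ft,\St)$. \citet{Xu26} leave this usual convention implicit, and rely on it when they bound the variance of the averaged noise by $\sigma^2/(mE)$. Section~\ref{sec:conv} shows that it cannot simply be omitted.

If $\nabla f$ is $L$-Lipschitz, integration along a segment gives the smoothness inequality \citep[Lemma~1.2.3]{Nesterov04}
\begin{equation}\label{eq:smooth}
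f(\bw+v)\le f(\bw)+\langle\nabla f(\bw),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}

\subsection{Determinantal Client Scheduling}
Fix a round with nonzero client gradients $g_1,\dots,g_N$ and quality scores $q_1,\dots,q_N$. Put $\phi_i=g_i/\|g_i\|$ and $w_i=e^{2\alpha q_i}$, where $\alpha\ge0$ sets the importance of quality. The \textsc{ADCS} kernel $\Lambda$ is the Gram matrix of the vectors $\sqrt{w_i}\,\phi_i$. Write $\Lambda_A$ for its principal submatrix on $A\subseteq[N]$, with $\det\Lambda_\emptyset=1$.

\emph{Exact MAP} (maximum a posteriori) inference returns a maximizer of $\det\Lambda_S$ over $|S|=m$. \emph{Greedy MAP} inference starts from $A=\emptyset$ and, $m$ times, adds a client $i\notin A$ that maximizes $\det\Lambda_{A\cup\{i\}}$.

For $i\notin A$, define the height $H(i\mid A)\in[0,1]$ as the distance from $\phi_i$ to $\operatorname{span}\{\phi_j:j\in A\}$. A Gram determinant is a squared volume, and volume is base times height, so
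\begin{equation}\label{eq:height}
\det\Lambda_{A\cup\{i\}}=w_i\,H(i\mid A)^2\,\det\Lambda_A .
\end{equation}

\section{Bias and Convergence of \textsc{ADCS}}
We number the results as in \citet{Xu26}. The proofs of the two theorems are independent of each other.

\subsection{Gradient Approximation Bias}
Partition the clients into $K\ge m$ nonempty clusters. Cluster $k$ has $n_k$ members and an arbitrary nonzero representative $c_k\in\R^d$, and client $i$ belongs to cluster $z_i$. With $\hat c_k=c_k/\|c_k\|$, set
\[
\kappa=\min_k\|c_k\|,\qquad r=\max_i\|g_i-c_{z_i}\|,\qquad \mu=\max_{k\ne l}|\langle\hat c_k,\hat c_l\rangle|,\qquad \bar w=\max_i w_i,
\]
where $\mu=0$ if $K=1$. Let $Q_m$ be the largest value of $\prod_{i\in B}w_i$ over sets $B$ of $m$ clients from distinct clusters.

\begin{assumption}[Cluster Structure]\label{as:cluster}
We have $(m-1)\mu<1$ and
\[
r<\min\left(\kappa,\ r_\star,\ \frac\kappa2\sqrt{\frac{1-(m-1)\mu}{m}}\right),
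\]
where $r_\star$ is the first nonnegative zero of
\[
F(s)=Q_m\,\rho(s)^{2m}-16s^2\bar w^m/\kappa^2,\qquad \rho(s)=\sqrt{1-(m-1)\mu}-2s\sqrt m/\kappa .
\]
\end{assumption}

\begin{theorem}[Bias bound]\label{thm:bias}
Under Assumption~\ref{as:cluster}, let $S$ be any output of exact or greedy MAP inference. Then $Z=\{z_i:i\in S\}$ has $m$ elements, and
\begin{equation}\label{eq:bias}
\left\|\frac1m\sum_{i\in S}g_i-\frac1N\sum_{i=1}^Ng_i\right\|
\le\left\|\sum_{k=1}^K\left(\frac{\mathbf 1\{k\in Z\}}m-\frac{n_k}N\right)c_k\right\|+2r .
\end{equation}
\end{theorem}

The exact case is Theorem~1 of \citet{Xu26}. The proof, in Appendix~\ref{app:bias}, observes that a repeated cluster forces one small height in~\eqref{eq:height}, whereas distinct clusters keep every height large. Their corollary follows in one line (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:balanced}
If $r=0$, the $c_k$ are orthonormal, and every $n_k$ equals $N/K$, then the left side of~\eqref{eq:bias} is at most $\sqrt{1/m-1/K}$ for both exact and greedy MAP inference.
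\end{corollary}

\subsection{FL Convergence Bound}\label{sec:conv}
We now allow any selection rule. The following conditions are those of \citet{Xu26}, and each is imposed for all $i,t,e$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f_i$ is $L$-Lipschitz.\footnote{As usual, it suffices that this hold on a convex set containing the iterates.}
\end{assumption}
\begin{assumption}[Unbiased Local Gradients]\label{as:unbiased}
$\Ex[\gloc\mid\wloc]=\nabla f_i(\wloc)$.
\end{assumption}
\begin{assumption}[Bounded Second Moment]\label{as:moment}
$\Ex[\|\gloc\|^2\mid\Ft]\le G^2$, where $G>0$.
\end{assumption}
\begin{assumption}[Bounded Variance]\label{as:var}
$\Ex[\|\gloc-\nabla f_i(\wloc)\|^2\mid\Ft]\le\sigma^2$.
\end{assumption}

Let $\bar g_t=\frac1m\sum_{i\in\St}\nabla f_i(\wt)$. The bias and the fluctuation of the selection are
\[
b_t=\Ex[\bar g_t\mid\Ft]-\nabla f(\wt),\qquad \zeta_t=\bar g_t-\Ex[\bar g_t\mid\Ft].
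\]
Let $\varepsilon$ and $\nusel$ be constants with $\|b_t\|\le\varepsilon$ and $\Ex[\|\zeta_t\|^2\mid\Ft]\le\nusel$ in every round.

\begin{theorem}[Convergence bound]\label{thm:conv}
Under Assumptions~\ref{as:smooth}--\ref{as:var}, let $\eta_\ell>0$ and $0<\eta\le\frac1{2L}$, and put $D=\frac12L\eta_\ell G(E-1)$. For every $T\ge1$,
\begin{equation}\label{eq:new}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\wt)\|^2
\le\underbrace{\frac{2(f(\bw^{(0)})-f^\star)}{\eta T}}_{\text{optimization}}
+\underbrace{(\varepsilon+D)^2}_{\text{bias and drift}}
+\underbrace{2L\eta\left(\nusel+\frac{\sigma^2}{mE}\right)}_{\text{noise}} .
\end{equation}
In particular, the left side is at most
\begin{equation}\label{eq:old}
\frac{4(f(\bw^{(0)})-f^\star)}{\eta T}+\frac56L^2\eta_\ell^2G^2(E-1)(2E-1)+16L\eta\left(\nusel+\frac{\sigma^2}{mE}\right)+5\varepsilon^2 .
\end{equation}
\end{theorem}

Theorem~2 of \citet{Xu26} is the bound~\eqref{eq:old} for $\eta\le1/(8L)$. Appendix~\ref{app:conv} contains the complete proof of both bounds.

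To combine the theorems, suppose that \textsc{ADCS} rebuilds its kernel in each round from $g_i=\nabla f_i(\wt)$ and $\Ft$-measurable scores, and breaks ties by a fixed rule. Then $\zeta_t=0$, so we may take $\nusel=0$. If Assumption~\ref{as:cluster} holds in each round, any uniform bound on the right side of~\eqref{eq:bias} serves as $\varepsilon$, for either exact or greedy inference.

We remark that~\eqref{eq:old} itself needs a restriction on the joint law of the mini-batches, such as the convention in Section~\ref{sec:system}. Take $d=E=1$, $m=N$, $f_i(x)=x^2/2$, $\bw^{(0)}=0$, and $\eta=1/8$. In each round, add one fresh uniform sign, shared by all clients, to the true gradients. The iterates stay in $[-1,1]$, so the four assumptions hold with $L=\sigma=1$ and $G=2$, while $\varepsilon=\nusel=0$. For $T=2$, the left side of~\eqref{eq:new} is $1/128$. The expression~\eqref{eq:old} equals $2/m$, which is smaller once $m>256$.

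\section{Comparison of Proofs}
The only earlier proofs of these two theorems that we know are those of \citet{Xu26}. Table~\ref{tab:compare} lists the steps that we replace. Both convergence proofs begin with~\eqref{eq:smooth} and end by telescoping.

\begin{table}[ht]
\caption{Ingredients of the original and the present proofs}\label{tab:compare}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.2\textwidth}p{0.45\textwidth}p{0.28\textwidth}@{}}
\toprule
Task & \citet{Xu26} & This paper\\
\midrule
One-round descent & Conditional mean of the update, Young twice, Jensen, a four-term square bound, absorption of coefficients & A two-term square bound and one completed square\\
Noise & A further square bound, then variance averaging & Pythagoras, once\\
Client drift & Triangle inequality, Cauchy--Schwarz twice, Jensen, a sum of squares & Triangle inequality in mean square\\
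\midrule
Repeated cluster & A column operation and Hadamard & One small height in~\eqref{eq:height}\\
Distinct clusters & Gershgorin, a Frobenius norm bound, Weyl, a product of singular values & Heights bounded below via Cauchy--Schwarz\\
\bottomrule
\end{tabular}
\end{table}

One could also adapt the short argument of \citet[Section~4.1]{AS20}. It centers the update at its conditional mean. Here that requires dividing the random drift into a mean and a fluctuation, charging the first to the bias, and handling the correlation of the second with the noise. Our splitting removes this step, and the drift appears only once. The proof of \citet[Theorem~1]{Yu19} avoids the correlation by following a virtual averaged model through every local step, with full participation and a single step size. We need no virtual sequence and no relation between $\eta_\ell$ and $\eta_s$.

\section{Conclusion}
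The convergence guarantee for biased client selection follows from one pathwise descent inequality and two mean-square estimates. The bias guarantee for determinantal scheduling follows from two height estimates. These arguments recover both theorems of \citet{Xu26} in full. They also give smaller constants, a wider range of step sizes, and a guarantee for greedy \textsc{ADCS}.

\appendix
\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
\begin{proof}
Put $\delta=2r/\kappa$ and $\rho=\rho(r)$. Assumption~\ref{as:cluster} gives $0<\rho\le1$. Since $F$ is continuous, $F(0)>0$, and $r<r_\star$, it also gives
\begin{equation}\label{eq:gap}
Q_m\rho^{2m}>4\delta^2\bar w^m .
\end{equation}
The vector $g_i/\|c_{z_i}\|$ is within $\delta/2$ of the unit vector $\hat c_{z_i}$, so normalizing it moves it by at most $\delta/2$. Hence $\|\phi_i-\hat c_{z_i}\|\le\delta$.

\medskip\noindent\textbf{Step 1: Two height bounds.}
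Let $|A|<m$ and $i\notin A$. If $z_i=z_j$ for some $j\in A$, then
\begin{equation}\label{eq:low}
H(i\mid A)\le\|\phi_i-\phi_j\|\le2\delta .
\end{equation}
Suppose instead that the members of $A\cup\{i\}$ lie in distinct clusters. Every $x\in\R^{A\cup\{i\}}$ has $\|x\|_1\le\sqrt m\,\|x\|$, and so
\[
\Big\|\sum_jx_j\phi_j\Big\|
\ge\Big\|\sum_jx_j\hat c_{z_j}\Big\|-\delta\|x\|_1
\ge\sqrt{(1+\mu)\|x\|^2-\mu\|x\|_1^2}-\delta\|x\|_1
\ge\rho\|x\| .
\]
The middle inequality comes from expanding the squared norm, and the radicand is at least $(1-(m-1)\mu)\|x\|^2$. Minimizing over $x$ with $x_i=1$ yields
\begin{equation}\label{eq:high}
H(i\mid A)\ge\rho .
\end{equation}

\medskip\noindent\textbf{Step 2: No cluster is selected twice.}
Let $B$ attain $Q_m$, and compute determinants by adding one client at a time in~\eqref{eq:height}. By~\eqref{eq:high}, $\det\Lambda_B\ge Q_m\rho^{2m}$. By~\eqref{eq:low} and $H\le1$, any $m$-set that repeats a cluster has determinant at most $4\delta^2\bar w^m$. By~\eqref{eq:gap}, such a set is not an exact MAP solution.

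For the greedy extension, suppose inductively that the current set $A$, with $|A|<m$, repeats no cluster. Then $\det\Lambda_A>0$ by~\eqref{eq:high}, so the next client maximizes $w_iH(i\mid A)^2$. Some $j\in B$ lies in a cluster missed by $A$. Since $w_j\ge Q_m/\bar w^{m-1}$ and $\rho\le1$,
\[
w_jH(j\mid A)^2\ge Q_m\rho^{2m}/\bar w^{m-1}>4\delta^2\bar w .
\]
By~\eqref{eq:low}, $j$ beats every client from a cluster already used. Thus the next client comes from a new cluster.

\medskip\noindent\textbf{Step 3: Passing to the representatives.}
Replacing each $g_i$ by $c_{z_i}$ changes each of the two averages on the left of~\eqref{eq:bias} by at most $r$. By Step~2, they become $\frac1m\sum_{k\in Z}c_k$ and $\sum_k\frac{n_k}Nc_k$. This proves~\eqref{eq:bias}.
\end{proof}

\section{Proof of Corollary~\ref{cor:balanced}}\label{app:cor}
\begin{proof}
Assumption~\ref{as:cluster} holds because $r=\mu=0$. The square of the right side of~\eqref{eq:bias} is $m(1/m-1/K)^2+(K-m)/K^2=1/m-1/K$.
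\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{proof}
Assumption~\ref{as:moment} makes the iterates square integrable, so by smoothness all expectations below are finite. Write $a_t=\nabla f(\wt)$ and define
\begin{align*}
h_t&=a_t+b_t+\avg\big(\nabla f_i(\wloc)-\nabla f_i(\wt)\big),\\
u_t&=\zeta_t+\avg\big(\gloc-\nabla f_i(\wloc)\big).
\end{align*}
Since $a_t+b_t+\zeta_t=\bar g_t=\avg\nabla f_i(\wt)$, the update~\eqref{eq:server} is $\bw^{(t+1)}=\wt-\eta(h_t+u_t)$.

\medskip\noindent\textbf{Step 1: Completing the square.}
By~\eqref{eq:smooth}, the inequality $\|h_t+u_t\|^2\le2\|h_t\|^2+2\|u_t\|^2$, and $2L\eta\le1$, every realization satisfies
\begin{align}
\frac2\eta\big(f(\bw^{(t+1)})-f(\wt)\big)
&\le-2\langle a_t,h_t+u_t\rangle+\|h_t\|^2+2L\eta\|u_t\|^2\nonumber\\
&=-\|a_t\|^2+\|h_t-a_t\|^2-2\langle a_t,u_t\rangle+2L\eta\|u_t\|^2 . \label{eq:descent}
\end{align}

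\medskip\noindent\textbf{Step 2: Orthogonality for $u_t$.}
Given $\Ft$, reveal $\St$, and then reveal the $mE$ selected mini-batches client by client, in the order of their use. Because the batches are fresh, Assumption~\ref{as:unbiased} holds conditionally on everything revealed earlier, and Assumptions~\ref{as:moment} and~\ref{as:var} hold conditionally on $(\Ft,\St)$. Thus $\zeta_t$, followed by the $mE$ errors $\gloc-\nabla f_i(\wloc)$, is a martingale difference sequence. Its terms are orthogonal in mean square to each other and to the $\Ft$-measurable vector $a_t$. Therefore
\begin{equation}\label{eq:noise}
\Ex\langle a_t,u_t\rangle=0,\qquad \Ex\|u_t\|^2\le\nusel+\frac{\sigma^2}{mE}.
\end{equation}

\medskip\noindent\textbf{Step 3: The triangle inequality for $h_t-a_t$.}
Use the conditional mean-square norm $\|X\|_t=\big(\Ex[\|X\|^2\mid\Ft,\St]\big)^{1/2}$. By~\eqref{eq:local}, the displacement $\wloc-\wt$ is a sum of $e$ steps, each of norm at most $\eta_\ell G$. Since $\avg e=(E-1)/2$, Assumption~\ref{as:smooth} gives
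\begin{equation}\label{eq:drift}
\|h_t-a_t\|_t\le\varepsilon+L\avg\|\wloc-\wt\|_t\le\varepsilon+L\eta_\ell G\,\frac{E-1}2=\varepsilon+D .
\end{equation}

Take expectations in~\eqref{eq:descent}, insert~\eqref{eq:noise} and~\eqref{eq:drift}, and average over $0\le t<T$. The left side telescopes to at least $2(f^\star-f(\bw^{(0)}))/(\eta T)$, which proves~\eqref{eq:new}. Finally, $(\varepsilon+D)^2\le2\varepsilon^2+\frac12L^2\eta_\ell^2G^2(E-1)^2$, so~\eqref{eq:old} follows term by term.
\end{proof}

\end{document}
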